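# Consensus Conditions of General Linear Multi-Agent Systems With Time-Varying Topologies and Noisy Relative Output Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which linear agents can reach consensus when they observe only relative outputs corrupted by persistent additive noises. The agents are identical discrete-time systems $(A,B,C)$ with a common clock. They do not measure their own states and exchange no messages. The topologies are deterministic with bounded weights, and the noises are martingale differences with bounded second moments. (A) On a fixed digraph with a spanning tree, consensus is achievable if and only if $(A,B)$ is stabilizable, $(A,C)$ is detectable and $\rho(A)\le1$. (B) It is achievable on all time-varying digraphs that uniformly jointly contain a spanning tree if and only if, in addition, $(A^q,C)$ is detectable for every $q\ge1$. If each agent sees only the weighted sum of its measurements, this condition remains exact for balanced digraphs. For general digraphs, with at least twice as many agents as state variables, it must be replaced by injectivity of $C$ on the span of the eigenvectors with unimodular eigenvalues. Necessity holds for all protocols. Sufficiency is proved by linear protocols that need no global network information and converge almost surely and in mean square. When tuned with bounds on the network, they have mean square error $O(1/t)$, which is optimal if $\rho(A)=1$. (C) Under the first condition in (B) and uniform joint strong connectivity, indexed agents that know the network size and measure each neighbor separately can converge almost surely to the exact average of their free trajectories. No linear protocol can do so if $A$ has a nontrivial Jordan block on the unit circle.**

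***Index Terms*—Average-consensus, linear multi-agent systems, measurement noises, relative output feedback, time-varying topologies.**

## I. Introduction

Measurement noises and changing topologies are two basic obstacles to distributed coordination. For first-order agents their joint effect is well understood. Huang and Manton [2] and Kar and Moura [3] attenuated the noises by decreasing gains. Li and Zhang [1] proved that such gains give mean square and almost sure consensus, with an unbiased limit, on balanced and uniformly jointly connected digraphs. Huang [4] removed the balance condition, and Chen *et al.* [5] found the critical connectivity and the fastest rates of this protocol. Li and Zhang named more complex agent dynamics as a subject for further research.

Without noises, much is known about general linear agents. Scardovi and Sepulchre [6] treated time-varying digraphs by letting the controllers exchange their states. Seo *et al.* [7] used only relative outputs on fixed digraphs. Su and Huang [8] treated marginally stable agents on switching graphs, and Chen *et al.* [9] recently allowed some exponentially unstable agents. These designs use gains that do not vanish, and so they pass persistent noises on to the states.

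With additive noises, Cheng *et al.* [10], [11], Wang *et al.* [12] and An *et al.* [13] obtained consensus for high-order agents. In these works each agent feeds back its own exact state, which essentially reduces the dynamics to a single integrator. This changes the collective motion, and it is impossible when only relative measurements are available. Two new difficulties then appear. First, the accuracy of stochastic approximation is too low: double integrators whose velocities differ by $t^{-1/2}$ drift apart like $t^{1/2}$. Second, the switching can resonate with the modes of the agents and hide their disagreement.

In this paper we consider agents that have only noisy relative outputs. To our knowledge, no necessary and sufficient consensus condition was known for general linear agents in this setting. The contributions are as follows.

i) For fixed topologies we give a necessary and sufficient condition, and we show that the optimal mean square rate is $1/t$ when $\rho(A)=1$.

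ii) For time-varying topologies that uniformly jointly contain a spanning tree, we give necessary and sufficient conditions on $(A,B,C)$ in three cases: balanced digraphs, general digraphs with separate measurements of the neighbors, and general digraphs with only their weighted sum. Necessity in the last case uses $N\ge2n$ agents of order $n$. No dwell time is assumed.

iii) Under uniform joint strong connectivity, indexed agents that know $N$ and measure their neighbors separately can remove the static error of the consensus trajectory, even on unbalanced digraphs. For double integrators, among others, this requires a nonlinear protocol.

The main device is a regression on an agent's own control history. The agents run a first-order protocol for a while. Each then fits a free trajectory to the corrections it has needed, and adds this trajectory to its motion. This lifts first-order consensus to arbitrary Jordan blocks.

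Some ingredients have precedents. The role of roots of unity in sampled systems goes back to Kalman *et al.* [14], and arithmetic arguments for observability under data losses appear in Jungers *et al.* [15]. Section V uses signaling through the plant [16], [17] and a version of the cut-and-paste argument of communication complexity [18].

Section II formulates the problem and defines the protocol. Sections III and IV treat fixed and time-varying topologies. Section V treats exact average-consensus, Section VI gives examples, and Section VII concludes.

The following notation is used. The Euclidean and operator norms are denoted by $|\cdot|$, and $\|Y\|=(E|Y|^2)^{1/2}$ for a random vector $Y$. The spectral radius of $A$ is $\rho(A)$. For $v=(v_1,\dots,v_N)$, we write $\bar v=N^{-1}\sum_iv_i$ and $D(v)=(\sum_i|v_i-\bar v|^2)^{1/2}$. The letter $c$ denotes positive constants that may change from line to line and never depend on time indices.

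## II. Problem Formulation

### A. Topologies

A *flow* is a deterministic sequence of weighted digraphs on $\{1,\dots,N\}$, $N\ge2$, with weights
$$a_{ij}(t)\ge0,\qquad a_{ii}(t)=0,\qquad \sum_ja_{ij}(t)\le1.$$
Any bounded weights can be scaled to this form. The neighbors of $i$ are $N_i(t)=\{j:a_{ij}(t)>0\}$, the link from $j$ to $i$ is $(j,i)$, and the Laplacian matrix is $L(t)$. A flow is *balanced* if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i,t$.

Let $\Gamma$ be the class of flows for which there are $h\ge1$ and $\alpha>0$ such that, for every $t$, the links
$$\{(j,i):a_{ij}(s)\ge\alpha\text{ for some }s\in[t,t+h)\}\tag{1}$$
contain a spanning tree. The class $\Gamma_{sc}$ is defined by requiring (1) to be strongly connected. The balanced members of $\Gamma$ form the class $\Gamma_b$. Up to scaling, $\Gamma_b$ is the class in Theorems 4.1–4.3 of [1].

### B. Agents and Consensus

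The agents and their measurements are
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,$$
$$y_{ji}(t)=C\big(x_j(t)-x_i(t)\big)+w_{ji}(t),\qquad j\in N_i(t).$$
Let $X(t)$ and $W(t)$ collect the states and the noises. As in [1], $W\in\mathcal S$ means that $W$ is a zero-mean martingale difference sequence with $\sigma^2=\sup_tE|W(t)|^2<\infty$. Noises on different links may be dependent. By *Gaussian noises* we mean that all components of all $W(t)$ are independent standard normal variables.

A protocol is *linkwise* if $u_i(t)$ is a measurable function of $\{y_{ji}(s):s\le t,\ j\in N_i(s)\}$. It is *aggregate* if $u_i(t)$ depends only on the sums
$$z_i(s)=\sum_ja_{ij}(s)y_{ji}(s),\qquad s\le t.$$
It is *linear* if these functions are linear with deterministic coefficients. The protocol of [1] is linear and aggregate.

*Definition 2.1:* A flow is *consentable* by a class of protocols if some protocol in the class gives $x_i(t)-x_j(t)\to0$ in probability, for all $i,j$ and $X(0)$, under Gaussian noises. This protocol may depend on the entire flow.

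A protocol achieves *strong consensus* if, for every $X(0)$ and $W\in\mathcal S$, there is a square integrable $x^*$ such that $x_i(t)-A^tx^*\to0$ for all $i$, almost surely and in mean square. □

We prove necessity for the weak notion and sufficiency for the strong one.

Let $\mathcal E\subset\mathbb R^n$ be spanned by the real and imaginary parts of the eigenvectors of $A$ whose eigenvalues have modulus one. We use the following assumptions.

**A1)** $(A,B)$ is stabilizable and $\rho(A)\le1$.

**A2)** $(A,C)$ is detectable.

**A3)** $(A^q,C)$ is detectable for every integer $q\ge1$.

**A4)** $C$ is injective on $\mathcal E$.

*Remark 1:* If $\rho(A)\le1$, then A4) implies A3), which implies A2). In this case A3) is a finite test. Group the unimodular eigenvalues whose ratios are roots of unity; then $C$ must be injective on the sum of the eigenspaces of each group.

### C. Consensus Protocol

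Suppose that A1) holds. Write $\mathbb R^n=\mathcal X_c\oplus\mathcal X_s$ for the spectral subspaces of the eigenvalues on and inside the unit circle. If $\mathcal X_c=\{0\}$, zero inputs solve all our problems, so we assume otherwise.

On $\mathcal X_c$ we have $A=SU=US$, with $S$ semisimple and $U$ unipotent. Choose coordinates in which $S$ is orthogonal. Let $m$ be the largest size of a Jordan block on the unit circle. Then $\mathcal E=\ker(U-I)$. For $\xi\in\mathcal X_c$, the function $U^t\xi$ is a polynomial in $t$ of degree less than $m$, and $|A^t\xi|=|U^t\xi|$.

A *slot* is a time interval $[\tau,\tau+\ell)$ with $\ell\ge2n$. On its *listening interval* $\mathcal I=[\tau,\tau+\ell-n)$ all inputs are zero. By stabilizability, $\mathcal X_c$ lies in the reachable subspace. Hence the last $n$ inputs can add any chosen $v\in\mathcal X_c$ to the state at time $\tau+\ell$. We take these inputs to be a fixed linear function of $v$, so that the intermediate deviation from free motion is $O(|v|)$.

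On every listening interval we then have
$$x_i(t)=A^t\xi_i+A^tx_i^s,\qquad y_{ji}(t)=CA^t(\xi_j-\xi_i)+\tilde w_{ji}(t).\tag{2}$$
Here $x_i^s$ is the $\mathcal X_s$ component of $x_i(0)$, and $\tilde w_{ji}(t)=w_{ji}(t)+CA^t(x_j^s-x_i^s)$. Agent $i$ does not know $\xi_i\in\mathcal X_c$, but it can change $\xi_i$ by any chosen vector of $\mathcal X_c$ between slots.

Fix $k_0$ with $2^{k_0}\ge2n$, and integers $K_k\ge m$ with $K_k\le K_{k+1}\le K_k+1$. *Phase* $k\ge k_0$ starts at time $t_k$, where $t_{k_0}=0$. It consists of $K_k$ slots of length $\ell=2^k$, starting at $\tau_r=t_k+r2^k$, $0\le r<K_k$. Note that $t_k\le K_k2^k$. Let $\xi_i^k$ be the value of $\xi_i$ at the start of the phase.

*Step 1 (first-order consensus):* In slot $r$, agent $i$ holds $\xi_i=\xi_i^k+\theta_i(r)$, where
$$\theta_i(0)=0,\qquad\theta_i(r+1)=\theta_i(r)+g_i(r)\in\mathcal E.\tag{3}$$

*Step 2 (regression):* At the end of the phase, it replaces its offset by
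$$\eta_i^k=\arg\min_{\eta\in\mathcal X_c}\sum_{r=0}^{K_k-1}|U^{\tau_r}\eta-\theta_i(r)|^2,\qquad\text{so that}\quad\xi_i^{k+1}=\xi_i^k+\eta_i^k.\tag{4}$$

The increment $g_i$ is computed from the current slot by one of three rules. Let $F(t)$ be the restriction of $CS^t$ to $\mathcal E$.

**R1)** $\displaystyle g_i=\frac1{2|C|^2\ell}\sum_{t\in\mathcal I}F^T(t)z_i(t)$.

**R2)** Put $\mathcal I_{ij}=\{t\in\mathcal I:j\in N_i(t)\}$, $G_{ij}=\ell^{-1}\sum_{t\in\mathcal I_{ij}}F^T(t)F(t)$ and $q_{ij}=\lambda_{\min}(G_{ij})$. Then
$$g_i=\frac1{\ell(1+\sum_jq_{ij})}\sum_{j:q_{ij}>0}q_{ij}G_{ij}^{-1}\sum_{t\in\mathcal I_{ij}}F^T(t)y_{ji}(t).$$

**R3)** Under A4), let $C^\dagger$ be a left inverse of $C|_{\mathcal E}$ with values in $\mathcal E$. Then $\displaystyle g_i=\frac1{2\ell}\sum_{t\in\mathcal I}S^{-t}C^\dagger z_i(t)$.

All three protocols are linear, and R1) and R3) are aggregate. Each rule has the form
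$$g_i=\ell^{-1}\sum_{t\in\mathcal I}\sum_{j\in N_i(t)}H_{ij}(t)y_{ji}(t)$$
with deterministic, uniformly bounded $H_{ij}(t)$. Associate with the slot the map $M$ on $\mathcal E^N$ given by
$$(Mv)_i=v_i+\ell^{-1}\sum_{t\in\mathcal I}\sum_{j\in N_i(t)}H_{ij}(t)F(t)(v_j-v_i).\tag{5}$$

*Definition 2.2:* A rule is *contracting* on a flow if there are $c_1$, $\ell_1$ and $\lambda\in(0,1)$ such that
$$D(M_j\cdots M_1v)\le c_1\lambda^jD(v)$$
for all $v$ and the maps of any $j$ consecutive slots of a common length $\ell\ge\ell_1$. □

## III. Fixed Topology Case

We begin with an upper bound and a lower bound. Both hold for arbitrary flows and will be used again in Section IV.

*Theorem 3.1:* Suppose that A1) holds and the rule is contracting. There is $K^*$, depending only on $A,B,C,N,c_1,\lambda$, with the following property. If $K_k\ge K^*$ for all large $k$, then the protocol (3), (4) achieves strong consensus, and for $t$ in phase $k$,
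$$E|x_i(t)-A^tx^*|^2\le c\,\big(\sigma^2+|X(0)|^2\big)\frac{K_k^3}{t+1}.\tag{6}$$

*Proof:* Put $\kappa^2=\sigma^2+|X(0)|^2$ and $p_i^k(t)=U^t\xi_i^k$. Define
$$\Delta_k=\max_{t_k\le t\le t_{k+1}}D(p^k(t)),$$
where $t$ ranges over real numbers. Fix a phase with $2^k\ge\ell_1$, and write $K=K_k$ and $p=p^k$. The constants in Steps 1 and 2 do not depend on the sequence $\{K_k\}$.

*Step 1: Disagreement within a phase.* Markov's inequality for the derivative of a polynomial gives
$$D(p(t)-p(s))\le c\,|t-s|\,\Delta_k/(K2^k),\qquad s,t\in[t_k,t_{k+1}].$$
Let $P$ be the orthogonal projection of $\mathcal X_c$ onto $\mathcal E$, applied to each agent. We have $|(I-P)\xi|\le c|(U-I)\xi|$ and $(U-I)p(t)=p(t+1)-p(t)$. Therefore
$$D\big(p(t)-Pp(\tau_r)\big)\le c\Delta_k/K,\qquad\tau_r\le t\le\tau_r+2^k.\tag{7}$$

Set $v(r)=Pp(\tau_r)+\theta(r)\in\mathcal E^N$. In slot $r$ we have $A^t\xi_i=S^t(p_i(t)+\theta_i(r))$. So (2), (5) and (7) give
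$$\big|g(r)-(M_r-I)v(r)\big|\le c\Delta_k/K+|\nu(r)|,\tag{8}$$
where $\nu_i(r)=\ell^{-1}\sum_t\sum_jH_{ij}(t)\tilde w_{ji}(t)$. The noises are uncorrelated in time and $\sum_t|A^tx_i^s|\le c|X(0)|$. Hence $\|\nu(r)\|\le c\kappa2^{-k/2}$.

Since $v(r+1)=v(r)+g(r)+P(p(\tau_{r+1})-p(\tau_r))$, we get
$$D\big(v(r+1)-M_rv(r)\big)\le c\Delta_k/K+|\nu(r)|.$$
The contraction property, $D(v(0))\le\Delta_k$ and Minkowski's inequality now yield
$$\|D(v(r))\|\le c(\lambda^r+K^{-1})\|\Delta_k\|+c\kappa2^{-k/2}.\tag{9}$$

*Step 2: Effect of the regression.* By (4), the sequence $(p_i^{k+1}(\tau_r))_r$ is the orthogonal projection of $(p_i(\tau_r)+\theta_i(r))_r$ onto the subspace $\{(U^{\tau_r}\eta)_r:\eta\in\mathcal X_c\}$. This projection is the same for all agents. Thus, by (7),
$$\sum_rD(p^{k+1}(\tau_r))^2\le\sum_rD(p(\tau_r)+\theta(r))^2\le2\sum_rD(v(r))^2+c\Delta_k^2/K.$$
In the variable $r=(t-t_k)/2^k$, the next phase lies in $[K,5K]$. Lemma A.1 in Appendix A therefore gives
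$$\Delta_{k+1}^2\le cK^{-1}\sum_rD(p^{k+1}(\tau_r))^2.$$
Together with (9), this leads to
$$E\Delta_{k+1}^2\le\frac{c_0}{K_k}E\Delta_k^2+c\kappa^22^{-k}.\tag{10}$$
Take $K^*=4c_0$. In the finitely many initial phases, $E\Delta_k^2\le c\kappa^2$ by linearity. Hence (10) implies $E\Delta_k^2\le c\kappa^22^{-k}$ for all $k$.

*Step 3: Convergence.* Since $|(M_r-I)v|\le cD(v)$, (8) and (9) give $\|g(r)\|\le c\kappa2^{-k/2}$. Thus $\Theta_k=\max_{i,r}|\theta_i(r)|$ satisfies
$$\|\Theta_k\|\le c\kappa K_k2^{-k/2}.$$
By (4), $\sum_r|U^{\tau_r}\eta_i^k|^2\le K_k\Theta_k^2$. The interval $[0,t_{k+1}]$ lies in $|r|\le K_k$, so Lemma A.1 gives
$$\max_{0\le t\le t_{k+1}}|A^t\eta_i^k|\le c\Theta_k.$$
In particular, $\xi_i^k$ converges almost surely and in mean square. The same lemma gives $D(\xi^k)=D(p^k(0))\le c\Delta_k$. So the limit $\xi^*$ does not depend on $i$.

Put $x^*=\xi^*+\bar x^s$. Let $Y_k$ be the maximum of $|x_i(t)-A^tx^*|$ over all agents and all times of phase $k$, including the steering steps. Then
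$$\|Y_k\|\le c\sum_{k'\ge k}\|\Theta_{k'}\|+c\kappa2^{-k/2}\le c\kappa K_k2^{-k/2},$$
where we used $K_{k'}\le K_k+k'-k$. Since $t+1\le2K_k2^k$ in phase $k$, (6) follows. Finally, $\sum_kEY_k^2<\infty$, so $Y_k\to0$ almost surely and in mean square. □

*Remark 2:* A constant $K_k\ge K^*$ gives the rate $O(1/t)$. If $K_k\to\infty$, the protocol needs no global information about the network or the noises. For any prescribed $\omega(t)\to\infty$, sufficiently slow growth of $K_k$ gives the rate $O(\omega(t)/t)$.

*Theorem 3.2:* Let $\rho=\rho(A)\ge1$, and let the noises be Gaussian. There is a Gaussian distribution of $X(0)$, independent of the noises, such that for every flow and every linkwise protocol,
$$\Pr\{|x_1(t)-x_2(t)|\le\epsilon\}\le c\,\epsilon\Big(\sum_{s=0}^t\rho^{-2s}\Big)^{1/2},\qquad t\ge0,\ \epsilon>0.\tag{11}$$
Consequently, no flow is consentable if $\rho>1$. If $\rho=1$, then $E|x_1(t)-x_2(t)|^2\ge c/(t+1)$.

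*Proof:* Choose an invariant subspace $\mathcal V$ of dimension one or two, with an inner product in which $A/\rho$ is orthogonal on $\mathcal V$. Let $x_1(0)=\zeta$ be standard Gaussian on $\mathcal V$, and let the other initial states be zero.

Let $\mathcal F_t$ be generated by all the variables
$$CA^s(x_j(0)-x_i(0))+w_{ji}(s),\qquad s<t,\ j\in N_i(s).$$
Each differs from $y_{ji}(s)$ by a function of earlier inputs. By induction, all inputs before time $t$ are $\mathcal F_t$-measurable. Hence $x_1(t)-x_2(t)-A^t\zeta$ is $\mathcal F_t$-measurable.

Given $\mathcal F_t$, the vector $\zeta$ is Gaussian with precision matrix at most $(1+c\sum_{s<t}\rho^{2s})I$. So $A^t\zeta$ has conditional covariance at least $c(\sum_{s=0}^t\rho^{-2s})^{-1}I$ on $\mathcal V$. Bounding the density of one coordinate proves (11).

If $\rho>1$, the right side of (11) is at most $c\epsilon$ for all $t$. By dominated convergence, this excludes consensus in probability for all deterministic $X(0)$. If $\rho=1$, take $\epsilon$ to be a small multiple of $(t+1)^{-1/2}$. □

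The bound (6) is integrable under this distribution of $X(0)$. Thus, when $\rho(A)=1$, the order $1/t$ is optimal among all protocols.

*Theorem 3.3:* Let $\rho(A)\ge1$. A fixed digraph is consentable by linkwise protocols if and only if it contains a spanning tree and A1)–A2) hold. In that case the aggregate rule R1) is contracting, so Theorem 3.1 applies.

*Proof:* Necessity is proved in Appendix B. For sufficiency, R1) gives
$$M=I-(2|C|^2)^{-1}L\otimes G,\qquad G=\ell^{-1}\sum_{t\in\mathcal I}F^T(t)F(t).$$
For a slot starting at zero, the mean ergodic theorem shows that $G$ converges, as $\ell\to\infty$, to a matrix $G_\infty$ commuting with $S|_{\mathcal E}$. Shifting the slot conjugates $G$ by a power of $S$. So the convergence is uniform in the position of the slot.

By A2), the pair $(S|_{\mathcal E},C)$ is observable, and hence $0<G_\infty\le|C|^2I$. In an eigenbasis of $G_\infty$, the limit $M_\infty$ splits into matrices $I-\gamma L$ with $0<\gamma\le1/2$. By Lemma A.2, some power $M_\infty^j$ multiplies $D$ by at most $1/4$. All the maps $M$ fix the consensus vectors. By continuity, for large $\ell$ every product of $j$ of them multiplies $D$ by at most $1/2$. □

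## IV. Time-Varying Topology Case

A link that is active at irregular times need not reveal the relative state of its ends. The next lemma shows that under A3), enough links do.

*Lemma 4.1:* Suppose that A1) and A3) hold and the flow is in $\Gamma$. There are $\beta>0$ and $\ell_1$, depending only on $A,C,N,h$, such that in every slot of length $\ell\ge\ell_1$ the links $(j,i)$ satisfying
$$\sum_{t\in\mathcal I:\,a_{ij}(t)\ge\alpha}|CA^t\xi|^2\ge\beta\sum_{t\in\mathcal I}|A^t\xi|^2,\qquad\forall\,\xi\in\mathcal X_c,\tag{12}$$
contain a spanning tree. For a flow in $\Gamma_{sc}$, with its corresponding $h$ and $\alpha$, they form a strongly connected digraph.

*Proof:* By van der Waerden's theorem [19], there is $J$ such that every coloring of $J$ consecutive integers with $2^{N^2h}$ colors contains a monochromatic arithmetic progression of $n+1$ terms.

Consider a block $[\tau,\tau+Jh)$, divided into $J$ windows of length $h$. Color window $b$ by the set of triples $(j,i,s)$ with $0\le s<h$ and $a_{ij}(\tau+bh+s)\ge\alpha$. Take a monochromatic progression, and let $\mathcal T$ be the link set (1) of its first window. Each link of $\mathcal T$ has weight at least $\alpha$ at times $t',t'+q,\dots,t'+nq$ in the block, for some $1\le q\le Jh$.

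By A3), the pair $(A^q|_{\mathcal X_c},C)$ is observable. Moreover, $A$ is invertible on $\mathcal X_c$, and $q$ and $t'-\tau$ take finitely many values. So for each link of $\mathcal T$,
$$\sum_{a=0}^{n}|CA^{t'+aq}\xi|^2\ge c|A^\tau\xi|^2=c|U^\tau\xi|^2.$$

For large $\ell$, the interval $\mathcal I$ contains at least $\ell/(4Jh)$ disjoint blocks. One link set $\mathcal T$ occurs in a fraction at least $2^{-N^2}$ of them. Let $R$ be the set of their starting times. For every link of this $\mathcal T$, the left side of (12) is at least $c\sum_{\tau\in R}|U^\tau\xi|^2$. By Lemma A.1, this is at least $c\ell\max_{t\in\mathcal I}|U^t\xi|^2$. □

In the next three theorems, the contraction constants depend on the flow only through $N,h,\alpha$. The same is therefore true of $K^*$.

*Theorem 4.1:* Every flow in $\Gamma_b$ is consentable by aggregate protocols if and only if A1) and A3) hold. In that case R1) is contracting on every such flow, Theorem 3.1 applies, and its limit satisfies
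$$Ex^*=\frac1N\sum_{j=1}^Nx_j(0).$$

*Proof:* Necessity is proved in Appendix B. For sufficiency, write $M=I-\gamma\mathcal L$, where $\gamma=1/(2|C|^2)$ and $\mathcal L=\ell^{-1}\sum_{t\in\mathcal I}L(t)\otimes F^T(t)F(t)$. Put
$$\Phi(v)=\ell^{-1}\sum_{t\in\mathcal I}\sum_{i,j}a_{ij}(t)|F(t)(v_j-v_i)|^2.$$
Balance gives $v^T\mathcal Lv=\Phi(v)/2$. The Cauchy inequality and $\sum_ja_{ij}(t)\le1$ give $|\mathcal Lv|^2\le|C|^2\Phi(v)$. Since $M$ preserves $\bar v$,
$$D(Mv)^2\le D(v)^2-\gamma\Phi(v)/2.$$
On $\mathcal E$ we have $|A^t\xi|=|\xi|$. So Lemma 4.1 gives $\Phi(v)\ge(\alpha\beta/2)\sum|v_j-v_i|^2$, where the sum runs over a spanning tree. Hence $\Phi(v)\ge cD(v)^2$, and R1) is contracting.

Balance also gives $\sum_iz_i(t)=\sum_{i,j}a_{ij}(t)w_{ji}(t)$, which has mean zero. All agents apply the same linear maps to their $z_i$. Thus $E\sum_i\eta_i^k=0$ for every $k$, and $Ex^*=\bar x(0)$. □

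*Theorem 4.2:* Every flow in $\Gamma$ is consentable by linkwise protocols if and only if A1) and A3) hold. In that case R2) is contracting on every such flow, and Theorem 3.1 applies.

*Proof:* Necessity is proved in Appendix B. Under R2), $M=Q\otimes I$, where $Q$ is the stochastic matrix with off-diagonal entries $q_{ij}/(1+\sum_{j'}q_{ij'})$. We have $q_{ij}\le|C|^2$, so the diagonal entries are at least $1/(1+N|C|^2)$. By Lemma 4.1, $q_{ij}\ge\beta/2$ along a spanning tree. Lemma A.2 completes the proof. □

Without balance, the terms of $z_i$ can cancel persistently. Aggregate protocols then need a stronger condition.

*Theorem 4.3:* If A1) and A4) hold, then R3) is contracting on every flow in $\Gamma$, and Theorem 3.1 applies. Conversely, if $N\ge2n$ and every flow in $\Gamma$ is consentable by aggregate protocols, then A1) and A4) hold.

*Proof:* Under R3), $M=Q\otimes I$ with $Q=I-(2\ell)^{-1}\sum_{t\in\mathcal I}L(t)$. This matrix is stochastic, and its diagonal entries are at least $1/2$. For $\ell\ge2h$, the interval $\mathcal I$ contains at least $\ell/(4h)$ disjoint windows of length $h$. One spanning tree occurs in a fraction at least $N^{-N}$ of them. Along this tree the entries of $Q$ are at least $\alpha N^{-N}/(8h)$, so Lemma A.2 applies. The converse is proved in Appendix B. □

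*Remark 3:* For $A=B=C=1$ all four assumptions hold. Theorem 4.1 then gives, by a different protocol, the unbiased mean square and almost sure consensus of [1].

## V. Exact Average-Consensus

The limit $x^*$ above is random. We now ask for convergence to $A^t\bar x(0)$ itself. The answer separates linear from nonlinear protocols.

*Theorem 5.1:* Suppose that $A$ has a Jordan block of size at least two on the unit circle, and the noises are Gaussian. Then on no flow does a linear protocol give $x_i(t)-A^t\bar x(0)\to0$ in probability for all $i$ and $X(0)$.

*Proof:* Suppose that such a protocol exists. The errors are Gaussian, so their means and covariances tend to zero. Choose $v$ with $\limsup_t|A^tv|/t>0$. Let $\phi_i(t)$ be the noise-free closed-loop states from $X(0)=(v,-v,0,\dots,0)$. They are the mean errors for this initial state, so $\phi_i(t)\to0$.

Now start from $X'(0)=(0,-v,0,\dots,0)$. The error of agent 1 has the form
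$$x_1(t)+A^tv/N=\mu(t)+\Lambda_tw,$$
where $w$ collects the noises before time $t$. By assumption, $\mu(t)\to0$ and $|\Lambda_t|\to0$.

This identity holds for every noise sequence. Evaluate it at
$$w_{j1}(s)=-C\phi_j(s),\qquad w_{1j}(s)=C\phi_1(s),\qquad j\ge2,$$
with all other noises zero. By induction, agent 1 measures zero and stays at zero, while every other agent receives the same measurements as in the run $\phi$. This noise sequence is bounded, so $|w|=O(\sqrt t)$. Hence $|A^tv|/N=o(\sqrt t)$, a contradiction. □

*Theorem 5.2:* Suppose that A1) and A3) hold, and let $\epsilon>0$. There is a linkwise protocol, which uses $N$ and the agents' indices, such that for every flow in $\Gamma_{sc}$, every $X(0)$ and every $W\in\mathcal S$,
$$x_i(t)-A^t\bar x(0)=O(t^{-1/2+\epsilon})\quad\text{a.s.},\qquad i=1,\dots,N.$$
An agent needs no information about the flow other than its own neighbor sets.

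*Proof:* Fix an integer $b>4m+2$. Number the stages of the protocol by the integers $k$ with $k^b\ge2n$. Stage $k$ consists of slots of length $k^b$. The number of slots, determined below, is of order $k^2$. Let $|\xi|_k$ be the maximum of $|A^t\xi|$ over stages $k$ and $k+1$, including their endpoints. Put $\varepsilon_k=k^{2m+1-b/2}$.

*Step 1: Estimation.* Call $(j,i)$ *good* in a slot of stage $k$ if
$$\sum_{t\in\mathcal I_{ij}}|CA^t\xi|^2\ge k^{-1}\sum_{t\in\mathcal I}|A^t\xi|^2,\qquad\forall\,\xi\in\mathcal X_c.$$
Agent $i$ can test this condition. By Lemma 4.1, for large $k$ the good links of every slot form a strongly connected digraph.

On each good link, agent $i$ estimates $\xi_j-\xi_i$ from (2) by least squares. Let $e$ be the error. The sequence $(CA^te)_{t\in\mathcal I_{ij}}$ is a deterministic orthogonal projection, of rank at most $n$, of $(\tilde w_{ji}(t))_{t\in\mathcal I_{ij}}$. Its expected squared norm is therefore bounded. It follows that $E\sum_{t\in\mathcal I}|A^te|^2\le ck$, and Lemma A.1 gives
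$$E|e|_k^2\le ck^{4m-3-b}.$$
Thus $\Pr\{|e|_k>\varepsilon_k\}\le ck^{-5}$. Stage $k$ has $O(k^2)$ estimates. By the Borel–Cantelli lemma, almost surely all of them satisfy $|e|_k\le\varepsilon_k$ for all large $k$. We restrict attention to such stages.

*Step 2: Signaling.* Fix a unit vector $v\in\mathcal E$, so that $|v|_k=1$. A *round* consists of $N^2$ slots. In its $r$th slot, an agent $j$ with bit $\chi_j\in\{0,1\}$ holds the temporary offset $5r\chi_j\varepsilon_kv$.

Suppose that $(j,i)$ is good in slots $r<r'$ of the round. The difference of the two estimates is within $2\varepsilon_k$ of $5(r'-r)(\chi_j-\chi_i)\varepsilon_kv$. Hence agent $i$ recovers $\chi_j$ by choosing the closer alternative.

To broadcast a bit, its owner starts with this bit and all others start with zero. After each round, an agent that has read a one adopts it. Every nonempty proper set of agents has an outgoing good link in each slot. As there are fewer than $N^2$ links, one of these is good twice in the round. So all agents know the bit after $N-1$ rounds.

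*Step 3: Correction.* The first slot of a stage has no offsets. Let $\xi_i$ denote the values in this slot, and let $\xi_i^\circ$ be the $\mathcal X_c$ component of $x_i(0)$. Agent $i$ knows $d_i=\xi_i-\xi_i^\circ$ from its own inputs.

In a fixed order and format, each agent broadcasts $d_i$, the list of its good links in the first slot, and the estimates on these links. Every coordinate is clipped to $[-2^{k^2},2^{k^2}]$ and rounded to a multiple of $2^{-k}$. This takes a number of slots of order $k^2$.

Each agent then evaluates
$$\xi_i-\bar\xi^\circ=\frac1N\sum_j(\xi_i-\xi_j)+\frac1N\sum_jd_j,$$
estimating $\xi_i-\xi_j$ by summation along a simple path. At the end of the stage it removes its offset and subtracts the result from $\xi_i$. If the decoded links are not strongly connected, it only removes the offset.

Whatever was decoded in earlier stages, $|\xi_i|=O(2^{(k-1)^2})$ at the start of stage $k$. The norms $|\cdot|$ and $|\cdot|_k$ differ by factors polynomial in $k$. So, for large $k$, no clipping occurs and the rounding errors are $o(\varepsilon_k)$ in $|\cdot|_k$. After the correction, $|\xi_i-\bar\xi^\circ|_k\le c\varepsilon_k$.

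The same bound for stage $k+1$ shows that all offsets and steering moves in that stage have size $O(\varepsilon_k)$. Hence $|x_i(t)-A^t\bar x(0)|\le c\varepsilon_k$ throughout stage $k+1$. There $t\le ck^{b+3}$, so the error is
$$O\big(t^{-(b/2-2m-1)/(b+3)}\big).$$
Taking $b$ large proves the theorem. □

*Remark 4:* The flows used in Appendix B to show the necessity of A1) and A3) can be taken in $\Gamma_{sc}$. Hence these assumptions are also necessary in Theorem 5.2. By (11), the exponent $1/2$ cannot be exceeded when $\rho(A)=1$.

## VI. Examples

*Example 1:* Consider chains of $n$ integrators with relative position measurements. Here $S=I$, the space $\mathcal E$ is the position axis, and A1) and A4) hold. Rule R3) shifts the position by about half the slot average of $z_i$. At the end of a phase, the agent fits a polynomial trajectory to its accumulated shifts.

By Theorem 4.3, this protocol with $K_k\to\infty$ gives consensus of all state components on every flow in $\Gamma$. For $n\ge2$, convergence to the exact average trajectory is possible on $\Gamma_{sc}$, but only with a nonlinear protocol.

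*Example 2:* Let $A$ be the planar rotation by $\vartheta\in(0,\pi)$, with $B\ne0$ and $C=[1\ \ 0]$. Then A1) and A2) hold, A3) holds exactly when $\vartheta/\pi$ is irrational, and A4) fails.

Thus every fixed digraph with a spanning tree is consentable. All flows in $\Gamma_b$ are consentable if and only if $\vartheta/\pi$ is irrational. For $N\ge4$ and every $\vartheta$, some flow in $\Gamma$ defeats all aggregate protocols.

## VII. Conclusion

We have characterized the identical linear agents that can reach consensus from noisy relative outputs, both on fixed digraphs and under uniform joint connectivity. Noises exclude exponentially unstable modes but allow arbitrary Jordan blocks on the unit circle. Switching requires detectability under every sampling period. When the measurements are aggregated and the digraphs are unbalanced, the output must separate all undamped eigenvectors. In each solvable case with $\rho(A)=1$, a suitably tuned linear protocol attains the optimal rate $1/t$.

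The protocols rely on an exact model and a common clock, and the constants obtained from van der Waerden's theorem are large. Quantitative bounds, time delays and non-uniform connectivity remain to be studied.

## Appendix A

*Lemma A.1:* Let $0<\beta\le1$, and let $R\subset\{0,\dots,\ell-1\}$ have at least $\max\{\beta\ell,m\}$ elements. There is $c$, depending only on $m$ and $\beta$, such that every vector polynomial $p$ of degree less than $m$ satisfies
$$|p(s)|^2\le c\,(1+|s|/\ell)^{2m-2}\,\ell^{-1}\sum_{r\in R}|p(r)|^2,\qquad s\in\mathbb R.$$

*Proof:* List $R$ as $r_1<r_2<\cdots$, and put $g=\lfloor|R|/m\rfloor\ge\beta\ell/(2m)$. For $1\le j\le g$, the points $r_j,r_{j+g},\dots,r_{j+(m-1)g}$ are at mutual distance at least $g$. Lagrange interpolation and the Cauchy inequality give
$$|p(s)|^2\le m\Big(\frac{|s|+\ell}{g}\Big)^{2m-2}\sum_{a=0}^{m-1}|p(r_{j+ag})|^2.$$
These $g$ sets of points are disjoint. Averaging over $j$ proves the lemma. □

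The next lemma is standard; see [20].

*Lemma A.2:* Let $Q_1,Q_2,\dots$ be $N\times N$ stochastic matrices. Suppose that each has entries at least $\delta>0$ on its diagonal and along some spanning tree. Then
$$D(Q_j\cdots Q_1v)\le c\lambda^jD(v),$$
where $c$ and $\lambda<1$ depend only on $N$ and $\delta$.

*Proof:* Among $N^2$ consecutive factors, some node $o$ is the root of at least $N$ of the trees. The set $\{i:(Q_s\cdots Q_1)_{io}\ge\delta^s\}$ never shrinks. It grows at each of these factors until it contains all nodes. So the product has a column with entries at least $\delta^{N^2}$, and it multiplies $\max_iv_i-\min_iv_i$ by at most $1-\delta^{N^2}$. Iterate, and treat vector states coordinatewise. □

## Appendix B
## The Proof of Necessity in Theorems 3.3 and 4.1–4.3

We use one observation repeatedly. Suppose that two initial states, under the same noises, give agents $i$ and $j$ the same measurements. These agents then apply the same inputs in both runs. So the two values of $x_i(t)-x_j(t)$ differ by a free trajectory. If this trajectory does not tend to zero, consensus fails for at least one of the two initial states.

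*Step 1: Necessity of A1) on every flow.* Theorem 3.2 gives $\rho(A)\le1$. If $(A,B)$ is not stabilizable, there is a complex row vector $f\ne0$ with $fB=0$, $fA=\mu f$ and $|\mu|\ge1$. Then
$$f(x_1(t)-x_2(t))=\mu^tf(x_1(0)-x_2(0))$$
for all inputs, which excludes consensus.

*Step 2: Necessity of a spanning tree in Theorem 3.3.* A digraph without a spanning tree has two disjoint nonempty node sets that no link enters. Since $\rho(A)\ge1$, there is $\xi$ with $A^t\xi\not\to0$. Adding $\xi$ to all initial states in one set changes no measurement in either set.

*Step 3: Necessity of A2) and A3).* Suppose that $(A^q,C)$ is not detectable. Then there is a real $\xi$ with $CA^{qs}\xi=0$ for all $s\ge0$ and $A^t\xi\not\to0$. If links are present only at multiples of $q$, adding $\xi$ to $x_1(0)$ changes no measurement.

For $q=1$ this applies to every flow and proves A2). For general $q$, use the complete graph with weights $1/N$ at multiples of $q$, and the empty graph otherwise. This flow lies in $\Gamma_b\cap\Gamma_{sc}$, which proves A3).

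*Step 4: Necessity of A4) in Theorem 4.3.* By Step 1 we may assume A1). Suppose that $Cv=0$ for some nonzero $v\in\mathcal E$. Let $\mathcal V$ be the smallest $S$-invariant subspace containing $v$. It has a basis $v,Sv,\dots,S^{d-1}v$ with $d\le n$.

Assign the $2d$ vectors $\pm S^av$, $0\le a<d$, to distinct agents, and assign zero to any remaining agents. Denote the vector of agent $i$ by $\zeta_i$ and its exponent by $a_i$, with $a_i=0$ if $\zeta_i=0$. Then $\sum_j\zeta_j=0$ and $CS^{-a_i}\zeta_i=0$.

For $\delta>0$, let
$$T_i=\{t\ge0:|S^{t+a_i}-I|\le\delta\}.$$
This set has bounded gaps. Indeed, finitely many powers $S^{s_1},\dots,S^{s_J}$ form a $\delta$-net of all powers of $S$. So for every $t$ there is $j$ with $|S^{t-s_j}-I|\le\delta$.

Define linear maps from $\mathbb R^{N-1}$ to $C\mathcal V$ by
$$\Psi_{i,t}(\pi)=\sum_{j\ne i}\pi_jCS^t(\zeta_j-\zeta_i).$$
At $t=-a_i$ this map equals $\sum_{j\ne i}\pi_jCS^{-a_i}\zeta_j$. It is onto $C\mathcal V$, and it vanishes at $\pi=\mathbf1/(2N)$.

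For $t\in T_i$, the map $\Psi_{i,t}$ is within $O(\delta)$ of $\Psi_{i,-a_i}$. If $\delta$ is small, it therefore has a uniformly bounded right inverse. Consequently it vanishes at some $\pi$ within $O(\delta)$ of $\mathbf1/(2N)$. Fix $\delta$ so small that all entries of these vectors $\pi$ lie in $[1/(4N),1/N]$.

For $t\in T_i$, use this $\pi$ as the weights $a_{ij}(t)$ of agent $i$. At other times give agent $i$ no neighbors. Every link then recurs with bounded gaps and weight at least $1/(4N)$, so the flow lies in $\Gamma$. By construction,
$$\sum_ja_{ij}(t)CA^t(\zeta_j-\zeta_i)=0\qquad\text{for all }i,t.$$
Adding $(\zeta_1,\dots,\zeta_N)$ to the initial state thus changes no $z_i(t)$. It changes the relative state of the agents assigned $v$ and $-v$ by $2S^tv$, whose norm is constant and nonzero. Hence this flow is not consentable by aggregate protocols. □
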